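# A SAMPLED LOPATINSKII CONDITION FOR BOUNDARY FEEDBACK CONTROL OF LINEAR PARABOLIC PDES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when a stabilizing boundary feedback for a linear parabolic system can be implemented with Zero-Order-Hold (ZOH). The system may have any even order and any space dimension. The domain is bounded, the domain and coefficients are smooth, and the continuous-time closed loop is parabolic. The feedback may contain nonlocal terms, the held input, and boundary derivatives up to the lowest order present in the actuation. We prove that fast sampling gives exponential input-to-state stability, with measurement errors in a Hölder norm, if and only if a family of half-line problems is uniformly stable at *all* sampling rates. For the heat equation in dimension at least two, with Neumann actuation and a stabilizing feedback with real principal part $\kappa\,\partial_\nu x+b\cdot\nabla_\Gamma x$, $0\le\kappa<1$, the exact condition for arbitrary sampling schedules is $\kappa+|b|<1$. For periodic sampling, $\kappa^2+|b|<1$ suffices. Thus stability under fast periodic sampling does not imply robustness with respect to the schedule.

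## 1. Introduction

The usual way to obtain a digital controller is emulation: a continuous-time feedback is evaluated at the sampling times and held in between. For finite-dimensional linear systems this always works when the sampling is fast enough. Logemann, Rebarber and Townley [13] proved the same for analytic semigroups on Hilbert spaces, with compact feedback and periodic sampling. Karafyllis and Krstic [8] treated arbitrary sampling schedules for two boundary feedback designs for 1-D parabolic PDEs. They pointed out the lack of a general result, and they identified boundary traces in the feedback as an obstacle to their method. Later work provides sufficient conditions for particular designs, including point measurements [9], Robin actuation [15] and multi-dimensional domains [11]. Results are also available for Lipschitz nonlinearities [10], polynomial stability [18] and Lyapunov characterizations of impulsive systems [3].

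These results leave two basic questions. Which stabilizing boundary feedbacks for parabolic PDEs can be emulated? Does the answer depend on whether the sampling is periodic? The questions are hardest when the feedback contains boundary traces of the same order as the actuation. In dimension two or more, such a feedback acts with undiminished gain on arbitrarily high tangential frequencies. Those frequencies relax arbitrarily fast, so no sampling rate is fast for all of them.

The present work answers both questions for smooth parabolic problems and feedbacks of the form (2.2) below, assuming that the continuous-time loop is parabolic and stable. Emulation is understood as exponential input-to-state stability (Definition 2.2). We obtain:

- a necessary and sufficient condition, for every dilation-invariant class of schedules, which involves only the principal coefficients at the boundary (Theorem 3.1);
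- an equivalent determinant test for periodic sampling (Theorem 3.3);
- a closed-form threshold for reaction-diffusion systems with equal diffusivities, Neumann or Robin actuation and nonnegative scalar feedthrough (Theorem 3.4).

We also exhibit a feedback for the heat equation on a disc which tolerates every sufficiently small constant period, but is destabilized by arbitrarily fast schedules that alternate between two gaps.

The condition is a sampled-data counterpart of the Lopatinskii condition for parabolic problems [1] and of the normal-mode test for difference schemes [7]. As in [8], the holding error is viewed as a boundary disturbance for the continuous-time loop. Here, however, that error is not small. We regard the whole time history at a boundary point as one vector in a Banach space. The sampled-data loop then becomes an operator-valued pseudodifferential operator on the boundary, and our condition is its ellipticity. The use of spatial Hölder norms to obtain estimates in the supremum norm in time goes back to maximal regularity theory [4].

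Section 2 describes the system and its solutions. The main results are stated and discussed in Section 3 and proved in Section 4. Section 5 contains the example, and Section 6 some concluding remarks. Two auxiliary lemmas are proved in the Appendix.

**Notation.**

* $\|\cdot\|_p$ and $\|\cdot\|_{\ell,p}$ are the norms of $L^p(\Omega)$ and $W^{\ell,p}(\Omega)$. For $0<\alpha<1$, $\|\cdot\|_\alpha$ is the norm of the Hölder space $C^\alpha(\Gamma)$, where $\Gamma=\partial\Omega$.
* $\partial_\nu$ is the outward normal derivative, $\nabla_\Gamma$ is the tangential gradient, and $\xi$ denotes a cotangent vector at $y\in\Gamma$. In dimension one, only $\xi=0$ occurs.
* $\rho$ is the spectral radius, and $\Sigma_c=\{s\in\mathbb C:\operatorname{Re}s\ge-c(1+|\operatorname{Im}s|)\}$.
* The positive constants $c,C$ may change from line to line.

## 2. Parabolic Systems Under Boundary Sampled-Data Control and Their Solutions

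Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded domain with $C^\infty$ boundary. The plant is

$$\partial_t x=\mathcal Ax\ \text{ in }\Omega,\qquad \mathcal Bx=u\ \text{ on }\Gamma. \tag{2.1}$$

Here $x$ takes values in $\mathbb C^N$, $\mathcal A$ is a differential operator of order $2m$, and $\mathcal B=(\mathcal B_1,\dots,\mathcal B_{mN})$ consists of boundary differential operators of orders $m_l<2m$. All coefficients are $C^\infty$. Put $\ell=\min m_l$. Fix $p\in(n,\infty)$ and $\alpha\in(0,1-n/p)$, and let $U=C^\alpha(\Gamma;\mathbb C^{mN})$.

We consider feedbacks

$$Fx=J_0\mathcal Bx+\mathcal Cx+Kx. \tag{2.2}$$

Here $J_0$ is a smooth matrix function on $\Gamma$, $\mathcal C$ is a boundary differential operator of order at most $\ell$ with smooth coefficients, and $K:W^{\ell,p}(\Omega)\to U$ is any bounded linear operator. For second-order systems with Neumann or Robin actuation, $\mathcal C$ is an arbitrary first-order operator.

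Keep only the terms of orders $2m$, $m_l$ and $\ell$ in $\mathcal A$, $\mathcal B_l$ and $\mathcal C$, respectively. Freeze their coefficients at $y\in\Gamma$ and replace $\nabla_\Gamma$ by $i\xi$. This gives ordinary differential operators $\mathcal A^0,\mathcal B^0,\mathcal C^0$ in the distance $r$ from the boundary. Our first assumption is the usual definition of parabolicity.

**(H1):** *At every point of $\overline\Omega$ and every nonzero covector, the eigenvalues of the principal symbol of $\mathcal A$ have negative real parts. Whenever $y\in\Gamma$, $\operatorname{Re}s\ge0$ and $(\xi,s)\ne0$, the problem*

$$s\chi=\mathcal A^0\chi\ \ (r>0),\qquad \mathcal B^0\chi(0)=w \tag{2.3}$$

*has exactly one decaying solution $\chi_w$ for each $w\in\mathbb C^{mN}$.*

Let $\Pi$ set to zero the components of $w$ with $m_l>\ell$. Define the *loop symbol* and the *feedthrough* by

$$g(y,\xi,s)w=J_0(y)w+\mathcal C^0\chi_{\Pi w}(0),\qquad J(y)=g(y,0,1).$$

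The following fact comes from the theory of elliptic problems with a parameter. See [1,16] and Chapters 2 and 3 of [5], and [6] for the $L^p$ estimates.

**FACT 1:** Under (H1) there are $c,s_0>0$ with the following properties for $s\in\Sigma_c$, $|s|\ge s_0$. The problem $(s-\mathcal A)x=f$, $\mathcal Bx=u$ has the solution $x=R(s)f+D(s)u$, which is analytic in $s$. Here $R(s)$ is the resolvent of the realization $A$ of $\mathcal A$ in $L^p$ with domain $\{x\in W^{2m,p}:\mathcal Bx=0\}$. The operator $D(s)$ is a Poisson operator, so $D(s)u$ and its boundary traces are defined for every distribution $u$. We have

$$|s|\,\|R(s)f\|_p+\|R(s)f\|_{2m,p}\le C\|f\|_p,\qquad \|D(s)u\|_{\ell,p}\le C|s|^{-1/(2mp)}\|u\|_{L^p(\Gamma)}. \tag{2.4}$$

Moreover, $J_0+\mathcal CD(s)$ is a pseudodifferential operator on $\Gamma$. In each chart its symbol is $g+g_1$, where

$$|\partial_y^a\partial_\xi^b g_1|\le C_{ab}\big(|\xi|+|s|^{1/(2m)}\big)^{-1-|b|}.$$

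Away from the diagonal its kernel is smooth and rapidly decreasing in $|s|$, with all derivatives.

Define the Banach space

$$Z=\operatorname{dom}A\oplus D(s_0)U,\qquad \|x\|_Z=\|x\|_p+\|\mathcal Ax\|_p+\|\mathcal Bx\|_\alpha .$$

Then $W^{2m,p}\subset Z\subset W^{\ell,p}$, the embedding of $Z$ in $L^p$ is compact, and $F:Z\to U$ is bounded. Let $A_F$ be the operator $\mathcal A$ in $L^p$ with domain $\{x\in Z:\mathcal Bx=Fx\}$. Our second assumption says that the continuous-time closed loop is parabolic and stable.

**(H2):** *We have $\det(I-g(y,\xi,s))\ne0$ whenever $y\in\Gamma$, $\operatorname{Re}s\ge0$ and $(\xi,s)\ne0$. The operator $A_F$ has no eigenvalue with nonnegative real part.*

When all $m_l$ equal $\ell$, the determinant condition is the usual Lopatinskii condition for the closed loop. Put $h=(I-g)^{-1}$ and $h_0=(I-J)^{-1}$.

**Lemma 2.1:** *Assume (H1), (H2). There is $c>0$ such that both $f=g-J$ and $f=h-h_0$ are analytic in $s\in\Sigma_c$ for $|\xi|\ge1$ and satisfy*

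$$|\partial_y^a\partial_\xi^b f|\le C_{ab}\,\frac{|\xi|^{1-|b|}}{|\xi|+|s|^{1/(2m)}}. \tag{2.5}$$

*They are the Laplace transforms of kernels $k(y,\xi,t)$ and $\tilde k(y,\xi,t)$, respectively. Both kernels vanish at $\xi=0$, and for $\xi\ne0$ both satisfy*

$$|\partial_y^a\partial_\xi^b(t\partial_t)^jk|\le C_{ab}\,|\xi|^{1-|b|}\,t^{-1+1/(2m)}\exp(-c|\xi|^{2m}t),\qquad j=0,1. \tag{2.6}$$

A *schedule* is an increasing sequence $\tau=(\tau_j)_{j\ge0}$ with $\tau_0=0$, $\tau_j\to\infty$ and $|\tau|:=\sup_j(\tau_{j+1}-\tau_j)<\infty$. The emulated controller, with measurement errors $e_j\in U$, is

$$u(t)=u_j:=Fx(\tau_j)+e_j,\qquad t\in(\tau_j,\tau_{j+1}]. \tag{2.7}$$

Thus each sample is taken just before the input is updated.

Let $\Psi$ be the inverse Laplace transform of $D(s)/s$. By (2.4), $\Psi$ is analytic from $(0,\infty)$ to $L(U,Z)$, and $\Psi(t)\to0$ in $L(U,L^p)$ as $t\to0$. Also $\Psi'=\mathcal A\Psi$ and $\mathcal B\Psi=I$. For $x_0\in Z$, equation (2.7) and

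$$x(t)=e^{tA}x_0+\sum_{\tau_l<t}\Psi(t-\tau_l)(u_l-u_{l-1}),\qquad u_{-1}=0, \tag{2.8}$$

determine $x$ step by step. This function is continuous in $L^p$. On each interval $(\tau_j,\tau_{j+1}]$ it is smooth with values in $Z$ and solves (2.1). It is the only such solution, because $A$ generates a semigroup.

A *class of schedules* is a nonempty set $\mathcal T$ of schedules that is invariant under all dilations $\tau\mapsto r\tau$, $r>0$. Examples are all schedules, the periodic schedules, and the schedules with a given bound on the ratio of any two gaps.

**Definition 2.2:** *Emulation works on $\mathcal T$ if there are $M,\sigma,T>0$ such that, for all $\tau\in\mathcal T$ with $|\tau|\le T$, all $x_0\in Z$, all $e_j\in U$ and all $t>0$,*

$$\|x(t)\|_{\ell,p}+\|u(t)\|_\alpha\le Me^{-\sigma t}\|x_0\|_Z+M\max_{\tau_j<t}e^{-\sigma(t-\tau_j)}\|e_j\|_\alpha . \tag{2.9}$$

## 3. Stability Under Sampled-Data Implementation

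### 3.I. The Sampled Lopatinskii Condition

Fix $(y,\xi)$ and a schedule $\tau$. Sampling the loop with transfer function $g(y,\xi,\cdot)$ gives the following recursion in $\mathbb C^{mN}$:

$$u_j=J(y)u_{j-1}+\sum_{l<j}\left(\int_{\tau_l}^{\tau_{l+1}}k(y,\xi,\tau_j-t)\,dt\right)u_l+e_j,\qquad u_{-1}=0. \tag{3.1}$$

Let $\gamma(y,\xi,\tau)\in[1,\infty]$ be its gain from $\sup_j|e_j|$ to $\sup_j|u_j|$. The *sampled Lopatinskii condition* on $\mathcal T$ is

$$\sup_{\tau\in\mathcal T}\gamma(y,\xi,\tau)<\infty\qquad\text{for every }(y,\xi). \tag{SL}$$

No smallness of $|\tau|$ is imposed in (SL). By scaling, it is enough to consider $|\xi|=1$ and $\xi=0$. At $\xi=0$ the condition says that $\rho(J(y))<1$.

**Theorem 3.1:** *Consider the plant (2.1) and the feedback (2.2) under (H1), (H2). For every class of schedules $\mathcal T$, emulation works on $\mathcal T$ if and only if (SL) holds on $\mathcal T$.*

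When $k=0$, the theorem gives the following.

**Corollary 3.2:** *Assume (H1), (H2), and suppose that $n=1$ or $\mathcal C^0=0$. Then emulation works for arbitrary schedules if and only if $\rho(J(y))<1$ for all $y\in\Gamma$. In particular, it always works when $J_0=0$ and $\mathcal C^0=0$.*

### 3.II. Explicit Forms of the Condition

**Theorem 3.3:** *Assume (H1), (H2) and $n\ge2$. Emulation works for periodic schedules if and only if the following hold for all $y\in\Gamma$ and $|\xi|=1$: $\rho(J(y))<1$, $\rho(g(y,\xi,0))<1$, and*

$$\det\left(I-\zeta J(y)-\sum_{j\ge1}\zeta^j\int_{(j-1)T}^{jT}k(y,\xi,t)\,dt\right)\ne0\quad\text{for all }T>0,\ |\zeta|\le1. \tag{3.2}$$

Next, let $n\ge2$ and consider

$$\mathcal A=\Delta+\text{lower-order terms},\qquad \mathcal B=\partial_\nu+a_0(y),\qquad Fx=\kappa(y)\mathcal Bx+B(y,\nabla_\Gamma)x+Kx. \tag{3.3}$$

Here $\kappa$ is a smooth scalar function with $0\le\kappa<1$, and $B(y,\xi)$ is a smooth $N\times N$ matrix that is linear in $\xi$. Assumption (H1) holds. The term with $\kappa$ represents a flux measurement, or a first-order digital filter in the controller.

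**Theorem 3.4:** *Consider (3.3) under (H2).*

*(a) Emulation works for arbitrary schedules if and only if*

$$\kappa(y)+\rho(B(y,\xi))<1\quad\text{for all }y\in\Gamma,\ |\xi|=1. \tag{3.4}$$

*If $\kappa\equiv0$, then (3.4) is necessary and sufficient on every class of schedules.*

*(b) Let $N=1$ and $B(y,\xi)=b(y)\cdot\xi$, with $b$ a real tangent field. Then (3.4) reads $\max_\Gamma(\kappa+|b|)<1$. For periodic schedules, emulation works if $\max_\Gamma(\kappa^2+|b|)<1$, and only if $\max_\Gamma(\kappa^2+|b|^2)<1$.*

### 3.III. Discussion of the Main Results

Once the continuous-time loop is stable, the curvature of the domain, the lower-order coefficients and the nonlocal term $K$ affect only the constants in (2.9). They have no influence on whether emulation works.

In Theorem 3.4(b) the closed loop is parabolic for every real $b$. When $\kappa=0$, it prescribes the derivative of $x$ in the direction $\nu-b$. Emulation works exactly when this direction makes an angle of less than $45^\circ$ with the normal at every boundary point.

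A term $x|_\Gamma$ under Neumann or Robin actuation, as discussed in [8], has order zero and is covered by Corollary 3.2. For $\ell\ge1$, estimate (2.9) controls the supremum norm of the state.

The equivalence in Theorem 3.1 concerns Definition 2.2, which requires robustness to measurement errors. We do not classify error-free stability in borderline cases. The stronger norm on $x_0$ in (2.9) gives meaning to the traces in the first sample. We also assume more smoothness of the coefficients than [8].

The requirement $\rho(J)<1$ has known analogues for small delays [14] and for sampled PID control [12]. It is the part of (SL) at $\xi=0$. The dependence on the class of schedules comes entirely from $\xi\ne0$.

## 4. Proofs of Main Results

Let $E$ be a Banach space. We write $S^r$ for the class of smooth $L(E)$-valued symbols $f$ on $\{|\xi|\ge1\}$ such that $\|\partial_y^a\partial_\xi^bf\|\le C_{ab}|\xi|^{r-|b|}$ in each chart. We define $\operatorname{Op}(f)$ using a fixed finite atlas, a partition of unity, and a frequency cutoff that vanishes for $|\xi|\le1$ and equals one for $|\xi|\ge2$. If $n=1$, we set $\operatorname{Op}=0$.

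**FACT 2:** If $f\in S^r$, then $\operatorname{Op}(f)$ maps $C^{\alpha_1}(\Gamma;E)$ boundedly to $C^{\alpha_2}(\Gamma;E)$ whenever $\alpha_1,\alpha_2\in(0,1)$ and $\alpha_2\le\alpha_1-r$. If also $f'\in S^{r'}$, then $\operatorname{Op}(f)\operatorname{Op}(f')-\operatorname{Op}(ff')$ has these mapping properties with order $r+r'-1$. If $f$ depends only on $y$, then $\operatorname{Op}(f)-f$ is smoothing. The bounds are linear in finitely many seminorms of each symbol, with constants independent of $E$.

See Chapter 13 of [17] for the scalar Hölder estimates and [2] for the vector-valued setting. No geometric assumption on $E$ is needed. Indeed, the Littlewood–Paley proof uses only $L^1$ bounds for the norms of dyadic kernels, and the composition formula holds in any Banach algebra.

Put $\beta=\alpha/2$. Call a family of operators $N(s)$ *negligible* if

$$\|N(s)w\|_\alpha\le C(1+|s|)^{-\delta}\|w\|_\beta\quad\text{for some }\delta>0\text{ and all }w\in U.$$

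The next lemma describes the loop transfer function $G(s)=FD(s)$ and the response of the continuous-time loop to the holding error.

**Lemma 4.1:** *Assume (H1), (H2). For large $s\in\Sigma_c$,*

$$G(s)=J+\operatorname{Op}\big(g(\cdot,\cdot,s)-J\big)+\text{a negligible family}. \tag{4.1}$$

*For each solution (2.8), the holding error $v=u-Fx$ is bounded in $U$ on bounded time intervals, and*

$$u=u_c+\mathcal Hv,\qquad \mathcal Hv:=h_0v+H_1*v,\qquad x=x_c+D_1*v. \tag{4.2}$$

*Here $*$ is convolution in time. The functions $u_c,x_c$ are continuous for $t>0$, and*

$$\|u_c(t)\|_\alpha+\|x_c(t)\|_{\ell,p}\le Ce^{-ct}\|x_0\|_Z .$$

*The kernels depend only on the plant and the feedback. We have $H_1(t)=\operatorname{Op}(\tilde k(\cdot,\cdot,t))+N_1(t)$, and for some $\delta\in(0,1)$,*

$$\|N_1(t)w\|_\alpha\le Ct^{\delta-1}e^{-ct}\|w\|_\beta, \tag{4.3}$$

$$\|H_1(t)w\|_\beta+t\|H_1'(t)w\|_\beta+\|D_1(t)w\|_{\ell,p}\le Ct^{\delta-1}e^{-ct}\|w\|_\alpha . \tag{4.4}$$

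We also need two elementary properties of (3.1).

**Lemma 4.2:** *Assume (H1), (H2). If $\xi\ne0$ and $\sup_{\tau\in\mathcal T}\gamma(y,\xi,\tau)<\infty$, then $\rho(J(y))<1$ and $\rho(g(y,\xi,0))<1$. If (SL) holds, then $\gamma$ is bounded uniformly over $y\in\Gamma$, $\xi\ne0$ and $\tau\in\mathcal T$.*

**Proof:** Replace $\tau$ by $r\tau$. As $r\to0$, the coefficients of (3.1) tend to those of $u_j=Ju_{j-1}+e_j$. As $r\to\infty$, they tend to those of $u_j=g(y,\xi,0)u_{j-1}+e_j$. The gain bound passes to these limits on each finite horizon. Hence both matrices have spectral radius less than one.

By homogeneity, $\gamma(y,r\xi,\tau)=\gamma(y,\xi,r^{2m}\tau)$, so for the second claim we may take $|\xi|=1$. By (2.6), the operator acting on $(u_j)$ on the right of (3.1) is continuous in $(y,\xi)$ in the operator norm of $\ell^\infty$, uniformly in $\tau$. A Neumann series gives a locally uniform gain bound, and compactness makes it uniform. ◁

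**Proof of Theorem 3.1:** *Sufficiency.* Assume (SL). Let $\tau\in\mathcal T$ with $|\tau|\le T\le1$, and fix a horizon $t_1>0$. The constants below do not depend on $\tau$, $T$ or $t_1$.

Let $E$ be the space of bounded functions $(0,t_1]\to\mathbb C^{mN}$ that are continuous on each $(\tau_j,\tau_{j+1}]\cap(0,t_1]$, with the supremum norm. Suprema over space and time commute. Therefore the norm of $C^\alpha(\Gamma;E)$ is equivalent, within a factor of two, to

$$[w]_\alpha:=\sup_{0<t\le t_1}\|w(t)\|_\alpha ,$$

and the same holds for $\beta$.

Define $\mathcal S\in L(E)$ by $\mathcal Sw=0$ on $(0,\tau_1]$ and $\mathcal Sw=w(\tau_j)$ on $(\tau_j,\tau_{j+1}]$ for $j\ge1$. Then $\|\mathcal S\|\le1$. Let $\bar e$ be the step function with successive values $Fx_0+e_0,e_1,e_2,\dots$. Equation (2.7) says that $u=\mathcal S(u-v)+\bar e$. By (4.2), this becomes

$$\mathcal Pv=\mathcal Su_c-u_c+\bar e,\qquad \mathcal P:=\mathcal H-\mathcal S(\mathcal H-I). \tag{4.5}$$

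We prove two estimates for an arbitrary $w\in C^\alpha(\Gamma;E)$.

*Step 1: high tangential frequencies.* Define operators on $E$ by

$$\mathcal G_{y,\xi}=J(y)+k(y,\xi,\cdot)\,*\,,\qquad \mathcal H_{y,\xi}=h_0(y)+\tilde k(y,\xi,\cdot)\,*\, .$$

Integrating (2.6) in time shows that both are symbols in $S^0$, with uniformly bounded seminorms. Since $h=(I-g)^{-1}$, we have $\mathcal H_{y,\xi}=(I-\mathcal G_{y,\xi})^{-1}$. Put

$$P(y,\xi)=\mathcal H_{y,\xi}-\mathcal S(\mathcal H_{y,\xi}-I)=(I-\mathcal S\mathcal G_{y,\xi})\,\mathcal H_{y,\xi}. \tag{4.6}$$

By Fubini's theorem, convolution with $\operatorname{Op}(\tilde k(\cdot,\cdot,t))$ is the operator $\operatorname{Op}(\mathcal H_{y,\xi}-h_0)$. Hence Fact 2 and (4.3) show that $\mathcal H$ is bounded on $C^\alpha(\Gamma;E)$. Since $\mathcal S$ does not depend on $(y,\xi)$, they also give

$$[(\mathcal P-\operatorname{Op}(P))w]_\alpha\le C[w]_\beta .$$

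For $f\in E$, the equation $(I-\mathcal S\mathcal G_{y,\xi})z=f$ holds exactly when $z-f$ is the step function solving (3.1) with errors $\mathcal S\mathcal G_{y,\xi}f$. Consequently,

$$\|(I-\mathcal S\mathcal G_{y,\xi})^{-1}\|\le1+\gamma(y,\xi,\tau)\,\|\mathcal G_{y,\xi}\|.$$

By Lemma 4.2 and (4.6), $P^{-1}$ is uniformly bounded. Differentiating $PP^{-1}=I$ shows that $P^{-1}\in S^0$, with uniformly bounded seminorms. Applying $\operatorname{Op}(P^{-1})$ to $\mathcal Pw$ and using Fact 2, we obtain

$$[w]_\alpha\le C[\mathcal Pw]_\alpha+C[w]_\beta . \tag{4.7}$$

For $n=1$ this inequality is trivial.

*Step 2: the weaker norm.* Since $h_0-I=Jh_0$,

$$\mathcal Pw=(I-J\mathcal S)h_0w+(I-\mathcal S)(H_1*w). \tag{4.8}$$

Extend $H_1$ by zero to negative times. From (4.4) we get

$$\int_{\mathbb R}\|H_1(t+\eta)-H_1(t)\|_{L(U,C^\beta)}\,dt\le C\eta^\delta,\qquad 0<\eta\le1.$$

Thus $H_1*w$ is Hölder continuous in time with values in $C^\beta$, it vanishes at time zero, and

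$$[(I-\mathcal S)(H_1*w)]_\beta\le CT^\delta[w]_\alpha .$$

By (SL) and compactness, $\max_\Gamma\rho(J)<1$. Cauchy's formula then gives $\|J^q\|_{C^1(\Gamma)}\le C\theta^q$ for some $\theta<1$. Therefore $(I-J\mathcal S)^{-1}=\sum_{q\ge0}J^q\mathcal S^q$ is uniformly bounded on $C^\beta(\Gamma;E)$. It follows from (4.8) that

$$[w]_\beta\le C[\mathcal Pw]_\alpha+CT^\delta[w]_\alpha . \tag{4.9}$$

Combining (4.7) and (4.9), and fixing $T$ sufficiently small, we obtain

$$[w]_\alpha\le C[\mathcal Pw]_\alpha . \tag{4.10}$$

*Step 3: exponential decay.* Let $0<\sigma\le c/2$, and let a subscript $\sigma$ denote conjugation by $e^{\sigma t}$, so that $\mathcal P_\sigma=e^{\sigma t}\mathcal Pe^{-\sigma t}$. Conjugation multiplies each convolution kernel by $e^{\sigma t}$ and each held value by $e^{\sigma(t-\tau_j)}$. Using $e^{\sigma t}-1\le\sigma te^{\sigma t}$, together with (2.6), (4.3) and Fact 2, we get

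$$\|\mathcal H_\sigma-\mathcal H\|+\|\mathcal S_\sigma-\mathcal S\|\le C\sigma$$

in the operator norm of $C^\alpha(\Gamma;E)$. For a sufficiently small fixed $\sigma$, inequality (4.10) therefore holds for $\mathcal P_\sigma$, with twice the constant. Apply it to $w=e^{\sigma t}v$. By (4.5),

$$[e^{\sigma t}v]_\alpha\le C\|x_0\|_Z+C\max_{\tau_j<t_1}e^{\sigma\tau_j}\|e_j\|_\alpha .$$

Now (4.2), the boundedness of $\mathcal H_\sigma$, and (4.4) give (2.9) at $t=t_1$. Since $t_1$ is arbitrary, emulation works.

*Necessity.* Assume (2.9). Let $\Phi=F\Psi$ and

$$\phi(y,\xi,t)=J(y)+\int_0^tk(y,\xi,t')\,dt'.$$

Take $x_0=0$. By (2.8), any finite input sequence $u_0,\dots,u_q$ is produced by a suitable choice of errors. Thus, for $\tau\in\mathcal T$ with $|\tau|\le T$,

$$\max_{j\le q}\|u_j\|_\alpha\le M\max_{j\le q}\Big\|u_j-\sum_{l<j}\Phi(\tau_j-\tau_l)(u_l-u_{l-1})\Big\|_\alpha . \tag{4.11}$$

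If $n=1$, then (4.1) gives $\Phi(t)\to J$ as $t\to0$. Shrinking a fixed schedule in (4.11) shows that $u_j=Ju_{j-1}+e_j$ has finite gain, which is (SL).

Let $n\ge2$. Fix $y_0\in\Gamma$, a chart around $y_0$, and $\xi\ne0$. Let $a$ be a smooth function supported near $y_0$, with $0\le a\le1=a(y_0)$, and put $\psi_r(y)=a(y)e^{iry\cdot\xi}$. We claim that, for fixed $t>0$ and $w\in\mathbb C^{mN}$,

$$\big\|\Phi(r^{-2m}t)(\psi_rw)-\psi_r\,\phi(\cdot,\xi,t)w\big\|_\alpha=O(r^\beta)\quad\text{as }r\to\infty. \tag{4.12}$$

Indeed, the difference equals

$$\frac1{2\pi i}\int e^{st}\Big(G(r^{2m}s)(\psi_rw)-\psi_r\,g(\cdot,\xi,s)w\Big)\frac{ds}s ,$$

where the contour is the boundary of $\{|s|\ge1,\ \operatorname{Re}s\ge-c|\operatorname{Im}s|\}$.

The symbols $f_r=g(\cdot,\cdot,r^{2m}s)-J$ form a bounded subset of $S^0$, and $f_r(y,r\xi)=g(y,\xi,s)-J(y)$. By the standard expansion of a pseudodifferential operator on oscillating functions, $\operatorname{Op}(f_r)(\psi_rw)-\psi_rf_r(\cdot,r\xi)w$ is bounded in $C^1(\Gamma)$, uniformly in $r$ and $s$. The negligible term in (4.1) contributes $O(\|\psi_r\|_\beta)=O(r^\beta)$. This proves (4.12).

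Fix any $\tau\in\mathcal T$ and any vectors $w_0,\dots,w_q$, and put $w_{-1}=0$. For large $r$, apply (4.11) to the schedule $r^{-2m}\tau$ and the inputs $u_j=\psi_rw_j$. For a fixed smooth $f$ supported in the chart, the lower and upper limits of $r^{-\alpha}\|fe^{iry\cdot\xi}\|_\alpha$ lie between $c\sup|f|$ and $C\sup|f|$. These constants depend only on the chart, $\alpha$ and $\xi$. Divide (4.11) by $r^\alpha$ and use (4.12). In the limit,

$$\max_{j\le q}|w_j|\le CM\sup_{y\in\operatorname{supp}a}\ \max_{j\le q}\Big|w_j-\sum_{l<j}\phi(y,\xi,\tau_j-\tau_l)(w_l-w_{l-1})\Big| .$$

Now shrink the support of $a$ to $y_0$. By summation by parts, the expression inside the absolute value is the error $e_j$ that produces the sequence $(w_j)$ in (3.1). Hence $\gamma(y_0,\xi,\tau)\le CM$, with $C$ independent of $\tau$. The case $\xi=0$ follows from Lemma 4.2. ◁

**Proof of Theorem 3.3:** Fix $y$ and $|\xi|=1$. For period $T$, (3.1) is a convolution equation with summable coefficients. By Wiener's lemma, it has finite gain exactly when the determinant in (3.2) has no zero in $|\zeta|\le1$. Necessity now follows from Theorem 3.1 and Lemma 4.2.

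For sufficiency, note that the coefficient sequence is continuous in $\ell^1$ as a function of $T\in(0,\infty]$. Its value at $T=\infty$ is $(g(y,\xi,0),0,0,\dots)$. The gain is therefore bounded on $[T_0,\infty)$ for each $T_0>0$.

For small $T$, the computation in Step 2, applied to the kernel $\tilde k(y,\xi,\cdot)$, gives

$$P(y,\xi)=(I-J\mathcal S)h_0+O(T^{1/(2m)})$$

in $L(E)$, uniformly in the horizon. Since $\rho(J(y))<1$, the inverse of $P(y,\xi)$ is uniformly bounded for small $T$. By (4.6), so is the inverse of $I-\mathcal S\mathcal G_{y,\xi}$, and hence so is the gain. Thus (SL) holds, and Theorem 3.1 applies. ◁

**Proof of Theorem 3.4:** The solution of (2.3) is $\chi_w(r)=\omega^{-1}e^{-\omega r}w$, where $\omega=\sqrt{s+|\xi|^2}$. Therefore $J=\kappa I$ and, for $|\xi|=1$,

$$g=\kappa I+\frac{iB(y,\xi)}{\sqrt{s+1}},\qquad k=iB(y,\xi)\,k_0(t),\qquad k_0(t)=\frac{e^{-t}}{\sqrt{\pi t}} .$$

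The function $k_0$ is positive and has integral one.

(a) Suppose that $\kappa+\rho(B)<1$ at $(y,\xi)$. Choose a norm on $\mathbb C^N$ in which $\kappa+\|B\|<1$. In this norm the gain of (3.1) is at most $(1-\kappa-\|B\|)^{-1}$, for every schedule. Hence (3.4) implies (SL).

Conversely, suppose that $iB(y,\xi)$ has an eigenvalue $\lambda$ with $|\lambda|\ge1-\kappa$. Restrict (3.1) to the span of an eigenvector. Consider a schedule that begins with finitely many bursts of $q$ samples each. Let the error have a constant value $\epsilon_l$ during burst $l$. Let $a_l$ be the last input of that burst, with $a_0=0$.

Let the gaps inside the bursts tend to zero and the gaps between the bursts tend to infinity. At each sample of burst $l$, the sum in (3.1) then tends to $\lambda a_{l-1}$. In the limit,

$$a_l=\kappa^qa_{l-1}+\frac{1-\kappa^q}{1-\kappa}\,(\lambda a_{l-1}+\epsilon_l).$$

As $q\to\infty$, this becomes $a_l=(\lambda a_{l-1}+\epsilon_l)/(1-\kappa)$. Choose $|\epsilon_l|=1$, with the same argument as $\lambda a_{l-1}$ when the latter is nonzero. Then $|a_l|\ge l$. A uniform gain bound would survive both limits, so (SL) fails.

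If $\kappa\equiv0$, then $g(y,\xi,0)=iB(y,\xi)$. By Lemma 4.2, condition (3.4) is then necessary on every class.

(b) Put $b_\xi=b(y)\cdot\xi$. Since $g(y,\xi,0)=\kappa+ib_\xi$, the necessary condition follows from Theorem 3.3.

The function $k_0$ is completely monotone and has integral one. Hence $k_0(t)=\int\lambda e^{-\lambda t}\,d\mu(\lambda)$ for a probability measure $\mu$ on $(0,\infty)$. The determinant in (3.2) equals $1-\zeta(\kappa+ib_\xi W)$, where

$$W=\int\frac{1-e^{-\lambda T}}{1-\zeta e^{-\lambda T}}\,d\mu(\lambda).$$

For $|\zeta|\le1$, the reciprocal of the integrand has real part at least one. So the integrand lies in the closed disc with center $1/2$ and radius $1/2$, and by convexity so does $W$. Thus

$$|\kappa+ib_\xi W|\le\sqrt{\kappa^2+b_\xi^2/4}+|b_\xi|/2 .$$

The right side is less than one when $\kappa^2+|b_\xi|<1$. This proves (3.2). The same bound with $W=1$ gives $|g(y,\xi,0)|<1$, and Theorem 3.3 applies. ◁

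## 5. Illustrative Example

On the unit disc, with polar coordinates $(r,\vartheta)$, consider

$$\partial_tx=\Delta x,\qquad \partial_\nu x=u,\qquad Fx=\big(\tfrac12\partial_\nu x+\tfrac7{10}\partial_\vartheta x-x\big)\big|_\Gamma . \tag{5.1}$$

The continuous-time loop has the boundary condition $\partial_\nu x=\frac75\partial_\vartheta x-2x$. If $x$ is an eigenfunction with eigenvalue $s$, integration by parts gives

$$\operatorname{Re}s\int_\Omega|x|^2=-\int_\Omega|\nabla x|^2-2\int_\Gamma|x|^2<0 .$$

Moreover, $g\ne1$ because $\operatorname{Re}\sqrt{s+|\xi|^2}>0$. Hence (H2) holds.

Here $\kappa^2+|b|=0.95$ and $\kappa+|b|=1.2$. By Theorem 3.4, emulation works for periodic schedules and fails for arbitrary ones. We now show that the failure is an actual instability. *For every $T>0$ there is $\varepsilon\in(0,T)$ such that the schedule with gaps $\varepsilon,T,\varepsilon,T,\dots$ admits an exponentially growing solution, with a smooth initial state and no measurement errors.*

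Take $x_0=l^{-1}r^le^{il\vartheta}$ with an integer $l\ge2$. This is the steady state for the input $e^{il\vartheta}$. The solution has the form $X(t,r)e^{il\vartheta}$, and we write the input as $u(t)e^{il\vartheta}$, with $u(t)=1$ for $t\le0$. Expansion in Neumann eigenfunctions gives

$$z(t):=lX(t,1)=\int_0^\infty k_l(t')\,u(t-t')\,dt' .$$

Here $k_l$ is a sum of decaying exponentials with positive coefficients. Their rates are the eigenvalues of angular order $l$, which are at least $l^2$. The steady state shows that $\int_0^\infty k_l=1$. The update law is

$$u_j=\tfrac12u(\tau_j)+\lambda z(\tau_j),\qquad \lambda=\tfrac7{10}i-\tfrac1l .$$

Choose $l$ so that $e^{-l^2T}\le0.005$, and then $\varepsilon<T$ so that $\int_0^\varepsilon k_l\le0.005$. The mass of $k_l$ outside $[\varepsilon,T]$ is then at most $0.01$.

Suppose that a value $a$ has just been held for time $T$, and that all earlier values have modulus at most $|a|$. This is true at $t=0$, with $a=1$. At the next sample, $|z-a|\le0.02|a|$. Since $|\lambda|<1$ and $|\frac12+\lambda|<0.87$, the next input has modulus at most $|a|$. Therefore $|z-a|\le0.02|a|$ also holds at the sample taken $\varepsilon$ later. The value $a^+$ held over the following long interval satisfies

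$$\big|a^+-(\tfrac14+\tfrac32\lambda)a\big|\le0.03|a| .$$

Since $|\frac14+\frac32\lambda|\ge1.05$, we get $|a^+|\ge1.02|a|$. By induction, the input and the boundary value of the state grow exponentially along the ends of the long intervals. Taking real parts gives a real solution with the same growth. ◁

## 6. Concluding Remarks

For smooth parabolic problems and feedbacks (2.2) satisfying (H2), emulation in the sense of Definition 2.2 is decided by frozen-coefficient problems on a half-line. These problems must tolerate slow sampling as well as fast sampling. As a result, in dimension two or more, emulation can fail even without feedthrough, and its success can depend on the class of schedules.

Several cases remain open. We have no closed form of (SL) for arbitrary schedules when the feedthrough in (3.3) is negative or the diffusivities are unequal. Nonsmooth domains, and boundary terms $\mathcal C$ of order higher than $\ell$, are outside the present theory.

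## References

[1] M. S. Agranovich and M. I. Vishik, "Elliptic problems with a parameter and parabolic problems of general type", *Russian Math. Surveys*, 19, 1964.

[2] H. Amann, "Operator-valued Fourier multipliers, vector-valued Besov spaces, and applications", *Math. Nachr.*, 186, 1997.

[3] C. Briat, F. Ferrante and C. Prieur, "Uniform exponential stability analysis of impulsive linear time-invariant systems on Banach and Hilbert spaces: non-coercive and coercive stability conditions", arXiv:2607.17260.

[4] G. Da Prato and P. Grisvard, "Équations d'évolution abstraites non linéaires de type parabolique", *Ann. Mat. Pura Appl.*, 120, 1979.

[5] G. Grubb, *Functional Calculus of Pseudodifferential Boundary Problems*, 2nd ed., Birkhäuser, 1996.

[6] G. Grubb and N. J. Kokholm, "A global calculus of parameter-dependent pseudodifferential boundary problems in $L_p$ Sobolev spaces", *Acta Math.*, 171, 1993.

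[7] B. Gustafsson, H.-O. Kreiss and A. Sundström, "Stability theory of difference approximations for mixed initial boundary value problems. II", *Math. Comp.*, 26, 1972.

[8] I. Karafyllis and M. Krstic, "Sampled-data boundary feedback control of 1-D parabolic PDEs", *Automatica*, 87, 2018; arXiv:1701.01955.

[9] R. Katz and E. Fridman, "Finite-dimensional control of the heat equation: Dirichlet actuation and point measurement", arXiv:2011.07256.

[10] R. Katz and A. Mironchenko, "Sampled-data and event-triggered control of globally Lipschitz infinite-dimensional systems", arXiv:2503.23884.

[11] H. Liu, "Boundary sampled-data feedback stabilization for parabolic equations", arXiv:1908.03100.

[12] Z. Liu, Y. Wu and P. Zhang, "Stability of MIMO PID with backward differences under fast sampling: an exact spectral criterion", arXiv:2608.08318.

[13] H. Logemann, R. Rebarber and S. Townley, "Stability of infinite-dimensional sampled-data systems", *Trans. Amer. Math. Soc.*, 355, 2003.

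[14] H. Logemann, R. Rebarber and G. Weiss, "Conditions for robustness and nonrobustness of the stability of feedback systems with respect to small delays in the feedback loop", *SIAM J. Control Optim.*, 34, 1996.

[15] B. Rathnayake, M. Diagne and I. Karafyllis, "Sampled-data and event-triggered boundary control of a class of reaction-diffusion PDEs with collocated sensing and actuation", arXiv:2108.03461.

[16] R. T. Seeley, "The resolvent of an elliptic boundary problem", *Amer. J. Math.*, 91, 1969.

[17] M. E. Taylor, *Partial Differential Equations III: Nonlinear Equations*, Springer, 1996.

[18] M. Wakaiki, "Robustness of polynomial stability with respect to sampling", *ESAIM Control Optim. Calc. Var.*, 29, 2023.

## Appendix

We use the following standard inversion estimate. Let $f$ be analytic on $\Sigma_c$ with values in a Banach space, and let $\|f(s)\|\le(1+|s|)^{-\delta}$ with $0<\delta\le1$. Then $f$ is the Laplace transform of a function $\check f$ satisfying

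$$\|\check f(t)\|+t\|\check f'(t)\|\le Ct^{\delta-1}e^{-ct/2}. \tag{A.1}$$

To obtain this, integrate along the boundary of $\Sigma_c\setminus\{|s+c|<1/t\}$.

**Proof of Lemma 2.1:** The space of decaying solutions of the differential equation in (2.3) depends smoothly on $(y,\xi,s)$ and analytically on $s$. The same is therefore true of $g$ and $h$. Both are invariant under $(\xi,s)\mapsto(r\xi,r^{2m}s)$.

By compactness of $\{|\xi|^{2m}+|s|=1,\ \operatorname{Re}s\ge0\}$, they extend with these properties to

$$\operatorname{Re}s\ge-c\big(|\xi|^{2m}+|\operatorname{Im}s|\big),\qquad(\xi,s)\ne0,$$

for some $c>0$. Homogeneity bounds their derivatives $\partial_y^a\partial_\xi^b$ by $C(|\xi|+|s|^{1/(2m)})^{-|b|}$. This gives (2.5) when $b\ne0$, and also when $|s|\le C|\xi|^{2m}$.

At $\xi=0$, homogeneity and analyticity make $g$ and $h$ independent of $s$, so they equal $J$ and $h_0$. The mean value theorem in $\xi$ gives the remaining case of (2.5).

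For $|\xi|=1$, estimate (2.6) follows from (A.1) with $\delta=1/(2m)$. For other $\xi\ne0$, use $k(y,r\xi,t)=r^{2m}k(y,\xi,r^{2m}t)$ and the same identity for $\tilde k$. ◁

**Proof of Lemma 4.1:** By (2.5), for every $\epsilon\in[0,1]$,

$$g-J\ \text{ and }\ h-h_0\ \text{ have seminorms }O\big((1+|s|)^{-\epsilon/(2m)}\big)\text{ in }S^\epsilon. \tag{A.2}$$

The remainder $g_1$ in Fact 1 is $O(|s|^{-1/(4m)})$ in $S^{-1/2}$. By (A.2) with $\epsilon=1/2$, so are the errors caused by changing charts in $\operatorname{Op}(g-J)$. The part of $g-J$ removed by the frequency cutoff is smoothing, with seminorms $O(|s|^{-1/(2m)})$. All these terms are negligible, because $\alpha-\beta<1/2$. By (2.4), $KD(s)$ is negligible too. This proves (4.1). In particular, $G(s)$ is bounded in $L(U)$ for large $s\in\Sigma_c$.

*The closed loop for large $s$.* Put $Q(s)=h_0+\operatorname{Op}(h-h_0)$. Expand the products $(I-G)Q$ and $Q(I-G)$ using (4.1) and Fact 2. The products of the symbols add up to $I$. In each composition remainder, estimate one factor by (A.2) with $\epsilon=1/2$ and the other in $S^0$. It follows that both products differ from $I$ by negligible families.

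Hence, for large $s\in\Sigma_c$, the inverse $H(s)=(I-G(s))^{-1}$ exists and is bounded in $L(U)$. Moreover,

$$H-Q=H\big(I-(I-G)Q\big)$$

is negligible. For these $s$, set

$$D_F(s)=D(s)H(s),\qquad R_F(s)=R(s)+D_F(s)FR(s).$$

Then $R_F$ is the resolvent of $A_F$, and

$$\mathcal BD_F=H,\qquad \mathcal BR_F=HFR,\qquad \|D_F(s)\|_{L(U,W^{\ell,p})}\le C|s|^{-1/(2mp)}.$$

For $x_0\in Z$ we have

$$sR(s)x_0=x_0+R(s)\mathcal Ax_0-D(s)\mathcal Bx_0 .$$

Together with (2.4) and the bounds on $G$ and $H$, this gives

$$\|FR(s)x_0\|_\alpha+\|\mathcal BR_F(s)x_0\|_\alpha+\|R_F(s)x_0\|_{\ell,p}\le C|s|^{-1}\|x_0\|_Z . \tag{A.3}$$

*The closed loop for bounded $s$.* The resolvent of $A_F$ is compact. By (H2), after decreasing $c$, the function $R_F$ is analytic on all of $\Sigma_c$, with values in $L(L^p,Z)$. Fix a large real $\mu$, and extend $D_F$ and $H$ by

$$D_F(s)=D_F(\mu)+(\mu-s)R_F(s)D_F(\mu),\qquad H(s)=\mathcal BD_F(s).$$

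Since $H(\mu)$ is bounded in the $C^\beta$ norm, $\|D_F(\mu)w\|_p\le C\|w\|_\beta$. Hence $\|(H(s)-H(\mu))w\|_\alpha\le C\|w\|_\beta$ on bounded subsets of $\Sigma_c$. The same bound holds for $Q(s)-Q(\mu)$, which has order $-2m$ by homogeneity. Thus $H-Q$ is negligible on all of $\Sigma_c$. By (A.2) with $\epsilon=\beta$, we also have, for some $\delta\in(0,1)$,

$$\|H(s)-h_0\|_{L(U,C^\beta)}\le C(1+|s|)^{-\delta}.$$

Define $N_1$, $H_1$, $D_1$, $u_c$ and $x_c$ as the inverse Laplace transforms of $H-Q$, $H-h_0$, $D_F$, $\mathcal BR_Fx_0$ and $R_Fx_0$, respectively. All the stated bounds follow from (A.1), after decreasing $\delta$ and $c$.

*The representation.* To prove (4.2) up to a given time, hold the input constant after that time. The input is then a finite sum of steps. By (2.8), the boundedness of $G$, (A.3) and a translate of (A.1), the function $v$ is exponentially bounded in $U$. Taking Laplace transforms for large $\operatorname{Re}s$ gives

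$$\hat x=R(s)x_0+D(s)\hat u,\qquad \hat v=(I-G(s))\hat u-FR(s)x_0 .$$

Therefore

$$\hat u=\mathcal BR_F(s)x_0+H(s)\hat v,\qquad \hat x=R_F(s)x_0+D_F(s)\hat v .$$

Uniqueness of the Laplace transform and left continuity yield (4.2). ◁
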